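# How Node Degrees Determine the Speed of Equal-Neighbor Aggregation over Time-Varying D2D Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-decentralized federated learning replaces uplink transmissions by device-to-device (D2D) exchanges in which each client splits its update equally among its out-neighbors. Parasnis et al. bounded the effect of one such exchange in terms of node degrees. We determine the effect of arbitrarily many, when the network can be rewired in every round.

Consider a cluster of $n$ clients with degrees in $[d,D]$. We find the worst-case number of rounds needed to average the updates, up to constant factors in its logarithm, for general digraphs, for balanced digraphs, and for undirected graphs with $D\le d^2$. If only a minimum degree $\alpha n$ is guaranteed, with $\alpha$ small, the answers are $n^{\Theta(n)}$, $n^{\Theta(1/\alpha^2)}$ and $n^{\Theta(1/\alpha)}$, respectively. On nearly regular balanced networks the time is governed by the difference $D-d$, and a difference of one can already make it exponential in $n/d$. When clients hold back half of their values, it is governed by the ratio $D/d$ instead. The results apply equally to push-sum, to equal-neighbor consensus and to random walks on dynamic graphs.

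## 1 Introduction

In federated learning (FL) [2], a server repeatedly averages model updates computed by its clients. Semi-decentralized FL [3, 4] moves part of this averaging onto D2D links, so that fewer device-to-server (D2S) transmissions are needed. When links are directed and change over time, the natural rule is for each client to send equal shares of its value to its out-neighbors. This gives the column-stochastic *equal-neighbor matrix*.

Parasnis, Hosseinalipour, Chu, Chiang and Brinton [1] proposed controlling such a system through node degrees, which are much easier to learn than the topology. They bounded the two largest singular values of one equal-neighbor matrix using the minimum degree fraction $\alpha$ and the relative degree spread $\varepsilon$, first for balanced digraphs and then for general ones. They also pointed out how little is known about the influence of degrees on iterative methods over time-varying digraphs.

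One-round bounds do not settle that question, because a bound $1+O(\varepsilon)$ on the largest singular value compounds from round to round. The existing multi-round theory mainly covers two extremes. Convergence takes polynomial time when degrees never change [7, 10, 12], and it can take exponential time when they are unrestricted [9, 11]. Networks with approximately equal, fluctuating degrees lie in between.

We therefore ask: *given only the range of the degrees, how many D2D rounds are needed before a single client can report for its whole cluster?*

### 1.1 Summary of Contributions

1. ***Tight Degree Laws:*** We prove matching upper and lower bounds on the logarithm of the worst-case aggregation time (Theorem 4.2). Undirected, balanced and general networks obey three different laws.

2. ***The Role of Self-Weights:*** For nearly regular balanced networks, we also determine the dependence on the share that a client keeps (Theorem 4.3). With degrees in $\{\sqrt n,\sqrt n+1\}$, holding back one half reduces the worst-case time from $e^{\Theta(\sqrt n)}$ to $O(n^2)$.

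3. ***Singular Values of Long Products:*** For the same networks, we bound the largest singular value of a product of equal-neighbor matrices independently of its length (Section 5). The main idea is that weight cannot be pumped across a range of values occupied by few clients.

4. ***One Uplink per Cluster:*** We obtain a degree-based rule for the number of D2D rounds after which any one client per cluster can report to the server, together with a converse (Corollary 4.5).

***Notation:*** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and $\mathbf 1$ is the all-ones vector. The letters $C$ and $c$ denote large and small positive universal constants, whose values may change between occurrences. A prime on a time-dependent quantity denotes its value one round later.

### 1.2 Related Work

***Semi-decentralized FL:*** The analyses in [3, 5] use doubly stochastic matrices, and [4] uses a fixed undirected relay graph. Our model and degree parameters come from [1], which has one D2D round per global aggregation.

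***Push-Sum:*** The ratio correction used below is the push-sum method of Kempe, Dobra and Gehrke [6]. For sequences of strongly connected digraphs, Nedić and Olshevsky [7] prove a weight bound $n^{-n}$ and a time bound $n^{O(n)}$, and they obtain polynomial time for regular graphs. Recent work treats row-stochastic networks through entrywise bounds on matrix products [18], periodic networks [19], and Markovian networks [20].

***Consensus and Random Walks:*** The transposed iteration is equal-neighbor consensus [8]. Exponential examples are due to Olshevsky and Tsitsiklis [9, 10] and to Avin, Koucký and Lotker [11]. Drift generated by bounded changes of conductances appears in [17]. The closest positive results are the polynomial bound of [10] for undirected graphs with fixed degrees and the $O(n^2)$ bound of Sauerwald and Zanetti [12] for regular ones. General bounds for bidirectional or cut-balanced systems [13, 14] are exponential in $n$, however dense the graphs are. We know of no earlier tight bounds in terms of a general degree range.

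***Techniques:*** Deducing convergence from a lower bound on the weights is an established method [14, 16], and Lemma 4.1 is a version of it. Potentials built from sorted values are used in [15]. Our second construction extends the rotating star of [11], and our third uses the classical chain in which a walk must succeed many times in a row.

## 2 Semi-Decentralized FL Setup

### 2.1 System Model and Learning Objectives

There are $N$ clients, divided into clusters. In a global round, client $u$ computes an update $g_u\in\mathbb R^p$, for example by local stochastic gradient steps. The server wants the mean $\bar g$ of these updates. Cluster membership stays fixed during one global round. We may therefore study a single cluster, with vertex set $[n]$.

### 2.2 D2D Network Model

In D2D round $t$, the cluster is a digraph $G(t)$ without parallel edges. As usual for push-sum, every vertex has a self-loop, which counts toward both its in-degree and its out-degree. Fix integers $2\le d\le D\le n$ and put
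$$\Delta=D-d,\qquad \alpha=d/n,\qquad \varepsilon=\Delta/d .$$
We consider three nested classes.

1. $\mathsf G$ contains all strongly connected digraphs whose in-degrees and out-degrees lie in $[d,D]$.
2. $\mathsf B\subset\mathsf G$ contains the *balanced* ones, in which each vertex has equal in-degree and out-degree.
3. $\mathsf U\subset\mathsf B$ contains the undirected ones.

The sequence $G(0),G(1),\dots$ is chosen arbitrarily from the class.

## 3 Proposed Method for Multi-Round Aggregation

### 3.1 Intra-Cluster Aggregation

Fix $\lambda\in[0,\tfrac12]$. A client holds back a fraction $\lambda$ of its value and splits the rest equally among its out-neighbors, itself included. Thus a client $u$ of out-degree $d_u^+(t)$ passes to $v$ the fraction
$$p_{uv}(t)=\lambda\,1_{\{u=v\}}+\frac{1-\lambda}{d_u^+(t)}\,1_{\{u\to v\}} .$$
Let $A(t)_{vu}=p_{uv}(t)$ and $\Pi(t)=A(t-1)\cdots A(0)$. The choice $\lambda=0$ is the equal-neighbor rule.

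Each client also carries a scalar *weight*, initially $1$, which is exchanged by the same rule. The weight vector is $w(t)=\Pi(t)\mathbf 1$, and its entries sum to $n$.

### 3.2 Global Aggregation at the Server

> **Algorithm 1: Aggregation with one uplink per cluster**
>
> 1. Each cluster exchanges updates and weights for $r$ rounds, with $r$ chosen from its degree range as in Corollary 4.5.
> 2. The server picks any one client $v$ in each cluster.
> 3. That client uploads $\sum_u \Pi(r)_{vu}\,g_u/w_v(r)$.
> 4. The server forms $\hat g$, the average of the uploads weighted by cluster size.

## 4 Convergence Analysis

This section states the main results. Proposition 5.1 and the lower bounds are proved in Sections 5 and 6, and the remaining proofs are in the appendix.

### 4.1 Preliminaries

For a column-stochastic matrix $\Pi$, let
$$\tau(\Pi)=\max_{u,u'}\tfrac12\sum_v|\Pi_{vu}-\Pi_{vu'}|$$
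be its Dobrushin coefficient, which is submultiplicative. The *aggregation time* $T_\lambda(\mathsf C)$ of a class $\mathsf C$ is the least $t$ such that $\tau(\Pi(t))\le\frac12$ for every sequence in $\mathsf C$. It is the worst-case mixing time of the random walk with transition probabilities $p_{uv}(t)$. It is also the worst-case time in which the transposed iteration halves the range of the values.

**Lemma 4.1.** *If $w_v(t)\ge\delta$ for all $v$, all $t$ and all sequences in $\mathsf C$, then $T_\lambda(\mathsf C)\le\lceil 192\,Dn^2/(d\delta)\rceil$.*

### 4.2 Results

Define the exponents
$$E_{\mathsf U}=\frac nd\ln(1+\Delta),\qquad
E_{\mathsf B}=n\min\Big\{1,\frac D{d^2}\Big\}\ln(1+\Delta),\qquad
E_{\mathsf G}=n\min\Big\{1,\frac{n\Delta}{d^2}\Big\}\ln D .$$

**Theorem 4.2 (Degree laws).** *Let $\lambda=0$ and $\mathsf C\in\{\mathsf U,\mathsf B,\mathsf G\}$, and write $E=E_{\mathsf C}$.*

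*(a) All weights are at least $e^{-CE}$ at all times, and*
$$T_\lambda(\mathsf C)\le Cn^2e^{CE}.$$

*(b) Suppose $5\le d<D\le cn$. If $\mathsf C=\mathsf U$, suppose also $D\le d^2$. Then*
$$\ln T_\lambda(\mathsf C)=\Theta(\ln n+E),$$
*with universal constants.*

All three exponents vanish when $D=d$, which recovers the $O(n^2)$ bound for regular graphs.

The next theorem explains why the additive spread $\Delta$ appears. Let
$$\sigma=\lambda+\frac{1-\lambda}{D},\qquad \gamma=\frac{\varepsilon}{\sigma}.$$
Every client keeps at least a fraction $\sigma$ of its value, so $\gamma$ measures the degree spread against the self-weight.

**Theorem 4.3 (Self-weights).** *Let $\varepsilon\le 1/100$, $\lambda\in[0,\frac12]$ and $\mathsf C\in\{\mathsf U,\mathsf B\}$. Then both parts of Theorem 4.2 hold with*
$$E=\frac nd\ln(1+\gamma).$$
*In particular, $E=\Theta(\varepsilon/\alpha)$ for $\lambda=\frac12$.*

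In the range of part (b), aggregation thus takes polynomial time exactly when $E=O(\ln n)$. Substituting into the two theorems gives the following cases.

**Corollary 4.4.**

*(i) Let $d/n$ tend to a sufficiently small constant $\alpha>0$, and let $D=n$. For large $n$,*
$$T_0(\mathsf U)=n^{\Theta(1/\alpha)},\qquad T_0(\mathsf B)=n^{\Theta(1/\alpha^2)},\qquad T_0(\mathsf G)=n^{\Theta(n)} .$$

*(ii) Let $D=d+1\le cn$, $d\ge100$ and $\mathsf C\in\{\mathsf U,\mathsf B\}$. Then*
$$\ln T_0(\mathsf C)=\Theta(\ln n+n/d),\qquad \ln T_{1/2}(\mathsf C)=\Theta(\ln n+n/d^2).$$

The lower bounds in (i) use the subclasses with $D=\lfloor cn\rfloor$. Part (i) shows that density alone guarantees polynomial time on balanced networks. It also shows that balanced digraphs are substantially slower than undirected graphs.

**Corollary 4.5 (One uplink per cluster).** *Let $0<\eta\le\frac12$, and let $E$ be as in either theorem. After*
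$$r\ge Cn^2e^{CE}\ln(n/\eta)$$
*rounds, every coefficient $\Pi(r)_{vu}/w_v(r)$ lies in $[(1-\eta)/n,(1+\eta)/n]$. If every cluster runs this many rounds, then Algorithm 1 satisfies*
$$\|\hat g-\bar g\|^2\le\frac{\eta^2}{N}\sum_{u=1}^N\|g_u-\bar g\|^2 .$$
*Conversely, the coefficient guarantee holds for all sequences only if $r\ge T_\lambda(\mathsf C)$.*

## 5 Weight and Singular Value Bounds

By Lemma 4.1, the upper bounds reduce to showing that no client's weight can be drained. We begin with the nearly regular balanced regime, where no connectivity is needed.

**Proposition 5.1.** *Let $\varepsilon\le1/100$ and $\lambda\in[0,\frac12]$. For every sequence of balanced digraphs with degrees in $[d,D]$, connected or not,*
$$|\ln w_v(t)|\le C\,\frac nd\ln(1+\gamma)\qquad\text{for all }v,t .$$

*Proof.* If $\varepsilon=0$, then $w(t)=\mathbf 1$, so assume $\varepsilon>0$. Note that $\gamma\ge\varepsilon$. For a level $s>0$, define
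$$F_t(s)=\sum_v\min\{w_v(t),s\}$$
and the two windows
$$I=[(1-2\varepsilon)s,\,(1+2\gamma)s],\qquad J=[(1-30\varepsilon)s,\,(1+30\gamma)s].$$
Let $N_I(t)$ and $N_J(t)$ count the weights in these windows. We first prove
$$F_{t+1}(s)\ge F_t(s)-\varepsilon sN_I(t),\tag{1}$$
and, whenever $N_J(t)\le d/4$,
$$F_{t+1}(s)-\varepsilon sN_I(t+1)\ \ge\ F_t(s)-\varepsilon sN_I(t).\tag{2}$$
For these two claims, we rescale the weights so that $s=1$.

*Step 1: only weights near the level cause a loss.* Let $H=\{v:w'_v>1\}$, and write $p(u,H)=\sum_{v\in H}p_{uv}$. Set
$$b_{uv}=\begin{cases}(1-w_u)_+,&v\in H,\\ (w_u-1)_+,&v\notin H,\end{cases}\qquad S=\sum_{u,v}p_{uv}b_{uv}\ge0 .$$
The quantity $\min\{w_u,1\}+b_{uv}$ equals $1$ for $v\in H$ and equals $w_u$ otherwise. Multiplying it by $p_{uv}$ and summing gives
$$F_{t+1}(1)-F_t(1)=S+\sum_{u\in H}p(u,H^c)-\sum_{u\notin H}p(u,H).$$
By balance, equally many edges enter and leave $H$. The first sum is therefore at least $d/D\ge1-\varepsilon$ times the second. Hence
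$$F_{t+1}(1)-F_t(1)\ge S-\varepsilon\sum_{u\notin H}p(u,H).$$

Consider $u\notin H$ with $w_u\notin I$. If $w_u<1-2\varepsilon$, then $b_{uv}\ge2\varepsilon$ for all $v\in H$. If $w_u>1+2\gamma$, then $p_{uu}b_{uu}\ge2\sigma\gamma=2\varepsilon$. In both cases, $\varepsilon p(u,H)\le\frac12\sum_vp_{uv}b_{uv}$. It follows that
$$F_{t+1}(1)-F_t(1)\ge S/2-\varepsilon N_I(t),\tag{3}$$
which proves (1).

*Step 2: landing in a sparse window produces a gain.* Suppose $N_J(t)\le d/4$, and let $w'_v\in I$. The sum $\pi_v=\sum_up_{uv}$ lies in $[1-\varepsilon,1+\varepsilon]$. Vertices with $w_u\in J$ contribute at most $\lambda+(1-\lambda)/4\le5/8$ to it, so the others contribute at least $1/3$. Put
$$P=\sum_up_{uv}(w_u-1)_+,\qquad Q=\sum_up_{uv}(1-w_u)_+ .$$
At least $1/6$ of this contribution comes from one side of $J$, so $P\ge5\gamma$ or $Q\ge5\varepsilon$. Moreover,
$$P-Q=w'_v-\pi_v\in[-3\varepsilon,3\gamma].$$
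Thus both $P$ and $Q$ are at least $2\varepsilon$. The contribution $\sum_up_{uv}b_{uv}$ of $v$ to $S$ is one of these two numbers. Hence $S\ge2\varepsilon N_I(t+1)$, and (3) gives (2).

*Step 3: a loss forces curvature.* We return to the original scale and define the lower envelope
$$F_*(s)=\inf_{t\ge0}F_t(s).$$
It is concave, with slopes in $[0,n]$. Put $s_-=(1-60\varepsilon)s$ and $s_+=(1+60\gamma)s$. We claim:

> If $1\notin I$ and $F_*(s)<F_0(s)$, then the slope of $F_*$ drops by at least $d/20$ on $(s_-,s_+)$.

Take any $t$ with $F_t(s)<F_0(s)$. Since $N_I(0)=0$, inequality (2) shows that $N_J>d/4$ at some time before $t$. Let $t_0$ be the last such time, and let $k=N_J(t_0)$. Apply (1) at time $t_0$ and (2) at the times $t_0+1,\dots,t-1$. If there are any such times, then $N_I(t_0+1)\le d/4<k$. In either case,
$$F_t(s)\ge F_{t_0}(s)-2\varepsilon sk .$$

For a function $f$, let $Lf$ be the value at $s$ of its chord over $[s_-,s_+]$. For $f=\min\{x,\cdot\}$ we have $f(s)\ge Lf$ by concavity. If moreover $x\in J$, then
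$$f(s)-Lf=\frac{(\min\{x,s\}-s_-)(s_+-\max\{x,s\})}{s_+-s_-}\ge\frac{30\varepsilon\gamma s}{\varepsilon+\gamma}\ge15\varepsilon s .$$
Summing over the weights at time $t_0$ gives $F_{t_0}(s)\ge LF_*+15\varepsilon sk$. Therefore
$$F_t(s)\ge LF_*+13\varepsilon sk\ge LF_*+3\varepsilon sd .$$
Taking the infimum over such $t$ yields $F_*(s)-LF_*\ge3\varepsilon sd$. By concavity, the left side is at most $s-s_-=60\varepsilon s$ times the drop in slope. This proves the claim.

*Step 4: counting windows.* The ratio $R=s_+/s_-$ does not depend on $s$, and $\ln R\le C\ln(1+\gamma)$. Each interval $(R^j,R^{j+1})$ with $j\in\mathbb Z$ equals $(s_-,s_+)$ for one level $s$, and $1\notin I$ for that level. The total drop in slope is at most $n$. So at most $20n/d$ of these levels have $F_*(s)<F_0(s)$.

Consequently, there is a level $s\in[R^{-21n/d},1)$ with $F_*(s)=F_0(s)=ns$. This means that no weight ever falls below $s$. There is also a level $s\in(1,R^{21n/d}]$ with $F_*(s)=F_0(s)=n$, and no weight ever exceeds that level. ∎

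**Remark 1.** The squared spectral norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. Under the assumptions of Proposition 5.1, the largest singular value therefore satisfies
$$\sigma_1^2(\Pi(t))\le\max_vw_v(t)\le(1+\gamma)^{C/\alpha}\qquad\text{for every }t .$$
For $\lambda=\frac12$ and $\varepsilon\le\alpha$, this is $1+O(\varepsilon/\alpha)$. For connected sequences, comparison with the rank-one matrix $w(t)\mathbf 1^\top/n$ also gives
$$\sigma_2(\Pi(t))\le2\sqrt n\,2^{-\lfloor t/T_\lambda(\mathsf B)\rfloor}.$$

If degrees vary widely or the graph is unbalanced, a few clients can pump weight across a narrow window. The next result uses windows wide enough to prevent this.

**Proposition 5.2.** *Let $\lambda=0$ and $\Delta\ge1$. Put $m=1$ for $\mathsf U$, $m=D/d$ for $\mathsf B$, and $m=2n\Delta/d$ for $\mathsf G$. Every sequence in the class satisfies*
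$$w_v(t)\ge D^{-Cmn/d}\qquad\text{for all }v,t .$$

## 6 Worst-Case Networks

We now prove the lower bounds. Throughout, $5\le d<D\le cn$ with $c$ small enough, and all self-loops are present. Raising $d$ or lowering $D$ only shrinks a class.

### 6.1 Traps

A *trap of strength $Q$* for a class has three parts, all of which may be random:

- a sequence of graphs of that type and degree range, on at most $n/3$ vertices;
- one marked non-loop edge in each graph, which in the undirected case is not a bridge;
- a starting vertex for the walk.

We require that, for every $t$, the walk occupies a tail of the marked edge before time $t$ with probability at most $t/Q$. Both ends of an undirected edge count as tails.

**Lemma 6.1.** *A trap of strength $Q$ gives $T_\lambda(\mathsf C)\ge Q/4$.*

*Proof.* Take two copies of the trap. On the remaining vertices, place a connected undirected circulant graph of degree $d$ or $d+1$, whichever is odd, and mark one non-loop edge. In each round, replace the three marked edges $(a_i,b_i)$ by $(a_i,b_{i+1})$, with indices modulo $3$.

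This preserves all degrees. In the undirected case, it preserves connectivity because no marked edge is a bridge. In the directed case, every vertex of part $i$ can still reach $a_i$ and be reached from $b_i$, so the result is strongly connected.

For $t<Q/4$, each of the two walks stays in its own copy with probability greater than $3/4$. Hence $\tau(\Pi(t))>\frac12$ for some realization. ∎

A circulant graph on $\lfloor n/3\rfloor$ vertices with a uniform starting vertex is a trap of strength $\lfloor n/3\rfloor/2$. Thus $T_\lambda(\mathsf C)\ge cn$. Since $n$ exceeds a large constant, it remains to construct traps of strength $ce^{cE}$.

**Lemma 6.2.** *Let $\lambda=0$, and give the vertices time-dependent heights in $\{0,\dots,H\}$. Say that an edge leads to the height that its head has in the next round. Suppose that:*

- *edges from height $0$ lead to height at most $1$;*
- *from each vertex of height $0<h<H$, at most one edge leads to $h+1$, none leads higher, and at least $r_h\ge1$ lead below $h$.*

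*Then a walk from height $0$ reaches height $H$ by time $t$ with probability at most $t/(r_1\cdots r_{H-1})$.*

*Proof.* Set $\varphi(0)=0$ and $\varphi(h+1)-\varphi(h)=r_1\cdots r_h$, and stop the walk at height $H$. The expected increment of $\varphi$ is at most $1$ at height $0$ and at most $0$ elsewhere. Markov's inequality gives the bound. ∎

### 6.2 Constructions

#### Case 1: Undirected networks

Assume $D\le2d$, and let $q=\lfloor n/(9d)\rfloor$. The vertices are divided into levels $0,\dots,q$. In each round, for $0\le j<q$, we use three sets:

- $A_j$, consisting of $d-1$ vertices of level $j+1$;
- $B_j$, consisting of $d-1$ vertices of level $j$;
- $C_j$, consisting of $\Delta$ vertices of level $j$.

These sets partition the at most $n/3$ vertices. Join $A_j$ completely to $B_j\cup C_j$. For $j\le q-2$, also join one vertex of $B_j$ to one vertex of $C_{j+1}$. The graph is connected, and its degrees lie in $\{d,d+1,D\}$.

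After the round, $A_j$ and $B_j$ exchange levels. All roles are then reassigned uniformly at random within each level. The level of the walk is therefore a birth–death chain.

Summed over the vertices of level $j+1$, the probabilities of moving to level $j$ total
$$a=(d-1)\Big(\lambda+(1-\lambda)\frac{1+\Delta}{D}\Big).$$
The walk moves from level $j$ to level $j+1$ only by staying at a vertex of $B_j$ or by taking the extra edge. These probabilities total at most
$$b=(d-1)\lambda+(1-\lambda)\le D\sigma .$$
Since $d\ge5$ and $D\le2d$,
$$a-b=(1-\lambda)\frac{(d-2)\Delta-1}{D}\ge\frac{\Delta}{10},\qquad\text{so}\qquad \frac ab\ge\rho:=1+\frac{\gamma}{20}.$$

No level is more than twice as large as level $0$. By detailed balance, the stationary law satisfies $\pi_j/\pi_0\le2\rho^{-j}$. A walk started at level $0$ is at level $j$, at any given time, with probability at most $\pi_j/\pi_0$. Marking an edge between $A_{q-1}$ and $B_{q-1}$ gives a trap of strength
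$$\rho^{q-1}/4\ge c(1+\gamma)^{cn/d}.$$

This proves the lower bound of Theorem 4.3. For $\lambda=0$ we have $\gamma\ge\Delta$. Lowering $D$ to $2d$ when necessary, we also obtain the lower bound of Theorem 4.2 for $\mathsf U$ with $D\le d^2$, and for $\mathsf B$ with $D\le8d$.

#### Case 2: Balanced networks with a wide degree range

If $D>d^2$, raise $d$ to $\lceil\sqrt D\rceil$. This changes $E_{\mathsf B}$ by at most a constant factor. By Case 1, we may then assume $8d<D\le d^2$. Put
$$k=\lfloor D/(4d)\rfloor\ge2,\qquad j=\lceil d/k\rceil,\qquad b=jk\in[d,2d),\qquad q=\lfloor n/(12d)\rfloor .$$

Take groups $B_0,\dots,B_q$, each made of $k$ layers of $j$ vertices. Take sets $X$ and $X'$, each made of $k$ bidirected cliques of size $b$, and a set $Y$ of $j$ vertices. This uses at most $n/3$ vertices. Add all edges

- from $B_a$ to $B_{a-1}$, for $1\le a\le q$;
- from the $i$-th layer of $B_0$ to the $i$-th clique of $X$, for each $i$;
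- from $X$ to $Y$, and from $Y$ to $X'$;
- from the $i$-th clique of $X'$ to the $i$-th layer of $B_q$, for each $i$.

The graph is balanced and strongly connected. Its degrees are $b+1$, $b+j$ and $kb+1$, all of which lie in $[d,D]$.

Give $B_0\cup X$ height $0$. Give the successive layers of $B_1,\dots,B_q$ the heights $1,\dots,H=qk$, and give $Y\cup X'$ height $H$. After each round, the vertices in each of these $H$ layers take over the roles of the next layer. The last layer takes the roles of $Y$, and $Y$ takes those of the first layer.

Edges from height $0$ lead to height at most $1$. From height $0<h<H$, only the self-loop leads higher, namely to $h+1$, while at least $b-j\ge d/2$ edges lead lower. Mark an edge inside $X'$. Lemma 6.2 gives strength
$$(d/2)^{qk-1}\ge e^{cE_{\mathsf B}} .$$

#### Case 3: General digraphs

If $D>2d$, raise $d$ to $\lceil D/2\rceil$, which leaves $E_{\mathsf G}$ unchanged. Put
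$$n_1=\lfloor n/12\rfloor,\qquad q=\lfloor n/(12d)\rfloor,\qquad k=\min\{\lfloor d/2\rfloor,\lfloor n_1\Delta/d\rfloor\}\ge2 .$$

Take strongly connected circulant digraphs $C_0,\dots,C_q$. The two end blocks have $n_1$ vertices and degree $d$. The others have $d-2$ vertices and degree $d-k$.

For each $a<q$, add a directed path from a vertex of $C_a$, through $k$ new vertices, to a vertex of $C_{a+1}$. Give each new vertex $d-2$ edges to $C_a$ and $d-2$ edges from $C_{a+1}$. In the end blocks, assign these edges cyclically, so that each vertex gets at most $\lceil kd/n_1\rceil\le\Delta$ of them.

This static graph is strongly connected, has at most $n/3$ vertices, and has all degrees in $[d,D]$. Give $C_a$ height $a(k+1)$, and give the path vertices the intermediate heights in order. Mark an edge inside $C_q$. Lemma 6.2 applies with $r_h=d-2$ on the paths and $r_h=1$ on the blocks. The strength is
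$$(d-2)^{qk}\ge e^{cE_{\mathsf G}} .$$
This completes the proof of all the lower bounds. ∎

## 7 Conclusion

We have determined how the degree range of a time-varying network controls equal-neighbor aggregation, up to constants in the exponent. Density yields polynomial time on balanced networks and fails to do so on general digraphs. On nearly regular balanced networks, the relevant quantity is the degree spread divided by the self-weight.

Our lower bounds concern these aggregation rules and do not apply to every averaging protocol. Two parameter ranges remain open. For undirected graphs with $D>d^2$, we only place the exponent between constant multiples of $(n/d)\ln d$ and $(n/d)\ln D$. For $\lambda>0$, we have treated only nearly regular balanced networks.

## Appendix A: Proof of Lemma 4.1

Fix a vertex $a$. Let $y(t)$ be $n$ times column $a$ of $\Pi(t)$, and set
$$z_v=y_v/w_v,\qquad V=\sum_vw_v(z_v-1)^2,\qquad \omega=\max_vz_v-\min_vz_v .$$
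The value $z'_v$ is the average of the $z_u$ with weights $p_{uv}w_u$. The variance decomposition therefore gives
$$V-V'=\sum_{u,v}p_{uv}w_u(z_u-z'_v)^2 .$$

Form a bipartite graph on two copies of $[n]$ by joining $u$ in the first copy to $v$ in the second whenever $u\to v$. It is connected, because $G(t)$ is strongly connected and has self-loops. Its minimum degree is at least $d$. Along a shortest path, the neighborhoods of every third vertex are disjoint, so the diameter is at most $6n/d$.

Each edge has $p_{uv}w_u\ge\delta/(2D)$. Cauchy–Schwarz along a shortest path between the extreme values of $z$ gives
$$V-V'\ge\frac{\delta d}{12Dn}\,\omega^2 .$$
Since $1$ is a weighted mean of the $z_v$, we also have $V\le\omega\sum_v|y_v-w_v|\le2n\omega$. Hence $V-V'\ge\delta dV^2/(48Dn^3)$. As long as $V$ is positive, $1/V$ thus grows by at least $\delta d/(48Dn^3)$ per round.

For $t\ge192Dn^2/(d\delta)$, we get $V(t)\le n/4$, and so $\sum_v|y_v-w_v|\le\sqrt{nV}\le n/2$. Every column of $\Pi(t)$ is then within total variation distance $\frac14$ of $w(t)/n$. ∎

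## Appendix B: Proof of Proposition 5.2

Put $M=12m\ge12$, and define the soft count
$$Z_t(s)=\sum_v\min\{1,w_v(t)/s\}.$$
It is nonincreasing in $s$. The self-loops give
$$Z_{t+1}(s/D)\ge Z_t(s).\tag{4}$$

**Claim.** *Let $0<s\le1$ and $0\le z\le n-d/16$. If $Z_t(s)\ge z$ for all $t$, then $Z_t(sD^{-9M-4})\ge z+d/64$ for all $t$.*

The claim implies the proposition. Starting from $s=1$ and $z=0$, at most $64n/d$ applications give a level $s\ge D^{-Cmn/d}$ with $Z_t(s)>n-d/16$ for all $t$. Every vertex has at least $d$ in-neighbors, so
$$w_v(t+1)\ge\frac sD\Big(d-\frac d{16}\Big)\ge\frac sD .$$

To prove the claim, let $\theta=sD^{-M-2}$. Call a vertex *heavy* if $w_v\ge s/D$ and *light* if $w_v\le\theta$. Let $L$ be the set of light vertices. The *window* is the interval $[\theta/D,s/D)$.

The *height* $h_v$ is $\log_D(w_v/\theta)$, truncated to $[0,M]$. Put $\Phi=\sum_vh_v$. Two facts follow directly from the definitions:

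- $h'_v\ge h_u-1$ for every edge $u\to v$, including self-loops;
- $h'_v=M$ if $v$ has a heavy in-neighbor.

Call a time $t$ *sparse* if $Z_t(\theta/D)<z+d/16$. Time $0$ is not sparse.

*Step 1: sparse times.* At a sparse time, let $n_H$ be the number of heavy vertices, and let $X$ be the contribution of the other vertices to $Z_t(\theta/D)$. Those vertices contribute at most $X/2$ to $Z_t(s)$. Thus
$$n_H+X<z+d/16,\qquad n_H+X/2\ge z .$$
It follows that $X<d/8$, so fewer than $d/8$ vertices lie in the window. It also follows that
$$z-d/16<n_H\le\Phi/M\le n-|L|<z+d/16.\tag{5}$$
In particular, a light vertex exists. A heavy vertex exists because the mean weight is $1$.

*Step 2: one round between two sparse times.* Let $\Lambda$ be the set of non-light vertices with no heavy in-neighbor. These vertices lie in the window, and only they can lose height. Let $\Gamma$ be the set of vertices that gain at least $M/3$ in height. Put
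$$\ell=2m\max\{|\Gamma|,1\}.$$
With $L$ denoting the light set before the round, we prove three statements.

- **(a)** $|\Lambda|\le\ell$.
- **(b)** If $y\in[0,1]^n$ is supported on $L$ and has sum at most $d$, then the round moves at most $\ell$ of its mass out of $L$.
- **(c)** $\Phi'-\Phi\ge\ell$.

Consider an edge $u\to v$ entering $L$. If $h_u\ge M/2$, or if $v$ becomes heavy, then $v\in\Gamma$. Otherwise, if $u\notin\Lambda$, then $u\in\Gamma$. In the remaining case, $u\in\Lambda$ and $v$ lands in the window. Hence at most $D|\Gamma|+d|\Lambda|/8$ edges enter $L$.

Let $e$ be the number of edges leaving $L$. Each vertex of $\Lambda$ has more than $7d/8$ light in-neighbors, so $e\ge7d|\Lambda|/8$. The number $e$ exceeds the number of entering edges by at most $\beta$, where $\beta=0$ for $\mathsf B$ and $\beta=n\Delta$ for $\mathsf G$. Therefore
$$e\le\tfrac76\big(D|\Gamma|+\beta\big)\le\tfrac7{12}\,d\ell .$$
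This gives (a) for these two classes. It also gives (b), because each edge carries at most $1/d$ of mass.

For $\mathsf U$, suppose $u\in\Lambda$. It has more than $7d/8$ light neighbors, each of which lands in the window or becomes heavy. More than $3d/4$ of them therefore belong to $\Gamma$. Thus $|\Lambda|\le|\Gamma|$, which gives (a).

By reversing the classification of entering edges, we see that every edge leaving $L$ starts in $\Gamma\cap L$ or ends in $(\Gamma\setminus L)\cup\Lambda$. A vertex sends at most $1$ of the mass $y$ and receives at most $\sum_uy_u/d\le1$. So at most $|\Gamma|+|\Lambda|\le\ell$ leaves $L$, which gives (b) for $\mathsf U$.

For (c), set
$$q_v=h'_v-h_v+1_{\{v\in\Lambda\}},\qquad \bar h_v=\max_{u\to v}h_u .$$
Every vertex is light, belongs to $\Lambda$, or has a heavy in-neighbor. In each case, the two facts about heights give
$$q_v\ge\big(\bar h_v-\max\{h_v,1\}\big)_+ .$$
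For every real $j\in[1,M)$, strong connectivity provides a vertex with $h_v\le j<\bar h_v$. Integrating over $j$ gives $\sum_vq_v\ge M-1$. Since all $q_v$ are nonnegative, we also have $\sum_vq_v\ge M|\Gamma|/3$. Hence
$$\Phi'-\Phi+|\Lambda|=\sum_vq_v\ge\frac M3\max\{|\Gamma|,1\}=2\ell ,$$
and (a) gives (c).

*Step 3: a run of sparse times.* Fix $t$. The conclusion of the claim is immediate if $t$ is not sparse. It is also immediate if $\Phi(t)/M\ge z+d/64$, because $Z_t(\theta)\ge\Phi(t)/M$.

Otherwise, let $t_0\ge1$ begin the maximal run of sparse times containing $t$. By (c), we have $\Phi/M<z+d/64$ throughout $[t_0,t]$. By (c) and (5), the values of $\ell$ over these rounds sum to at most $Md/8$. By (4), $Z_{t_0}(\theta/D^2)\ge z+d/16$.

It now suffices to prove the following for $t_0\le r<t$ and $0<x\le\theta/D^2$, where $\ell$ refers to round $r$:
$$Z_r(x)\ge z+d/16\quad\Longrightarrow\quad Z_{r+1}\big(xD^{-64\ell/d}\big)\ge z+d/16.\tag{6}$$
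Indeed, iterating (6) gives $Z_t(\theta D^{-2-8M})\ge z+d/16$, and $\theta D^{-2-8M}=sD^{-9M-4}$.

If $\ell\ge d/64$, then (6) follows from (4). Suppose $\ell<d/64$. Every non-light vertex outside $\Lambda$ has height $M$ after the round. Hence
$$n-|L|\le|\Lambda|+\Phi'/M<z+d/32 .$$
Together with (5), this shows that
$$Y:=z+d/16-(n-|L|)\in(d/32,\,d/8).$$

By the hypothesis of (6), there is a vector $y\in[0,1]^n$, supported on $L$, with $y\le w(r)/x$ and sum $Y$. Put $y'=A(r)y$ and $\kappa=1-32\ell/d\ge\frac12$. Each entry of $y'$ is at most $Y/d\le\frac18$. By (b),
$$\sum_{v\in L}y'_v\ge Y-\ell\ge\kappa Y .$$

Each $v\in L$ thus contributes at least $y'_v/\kappa$ to $Z_{r+1}(\kappa x)$. Each $v\notin L$ contributes $1$, since its new weight exceeds $\theta/D$. Therefore $Z_{r+1}(\kappa x)\ge z+d/16$. Finally, $1-u\ge4^{-u}$ on $[0,\frac12]$, so $\kappa\ge D^{-64\ell/d}$. This proves (6) and the claim. ∎

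## Appendix C: Proofs of Theorems 4.2 and 4.3 and Corollary 4.5

*Theorems 4.2 and 4.3.* The lower bounds were proved in Section 6. If $\Delta=0$, the matrices are doubly stochastic and all weights equal $1$. So let $\Delta\ge1$.

Proposition 5.1 gives the weight bound of Theorem 4.3. It also gives that of Theorem 4.2 for $\mathsf U$ and $\mathsf B$ when $\varepsilon\le1/100$, because then $\gamma\le2\Delta$.

For the remaining cases, we use Proposition 5.2 together with the elementary bound $w_v(t)\ge D^{-n}$. For $t<n$, this bound follows from the self-loops. For $t\ge n$, it holds because the set reached from any vertex grows in each round until it equals $[n]$. Every product of $n-1$ matrices therefore has all entries at least $D^{-(n-1)}$.

The better of these two bounds gives $w_v(t)\ge e^{-CE_{\mathsf G}}$ on $\mathsf G$. It also gives the required bounds on $\mathsf U$ and $\mathsf B$ when $\varepsilon>1/100$, since then $\ln D\le C\ln(1+\Delta)$.

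In every case $D/d\le e^{CE}$, so Lemma 4.1 yields $T_\lambda(\mathsf C)\le Cn^2e^{CE}$. ∎

*Corollary 4.5.* The vector $w(r)/n$ is the mean of the columns of $\Pi(r)$. Thus
$$\Big|\frac{\Pi(r)_{vu}}{w_v(r)}-\frac1n\Big|\le\frac{\tau(\Pi(r))}{w_v(r)}\le e^{CE}\,2^{-\lfloor r/T_\lambda(\mathsf C)\rfloor}\le\frac\eta n$$
for the stated $r$.

These coefficient errors sum to zero over $u$. By Cauchy–Schwarz, the squared distance between a cluster's upload and its mean update is therefore at most $(\eta^2/n)\sum_{u\in[n]}\|g_u-\bar g\|^2$. Averaging over clusters and applying Jensen's inequality gives the bound on $\hat g$.

Conversely, the coefficient guarantee implies that every column of $\Pi(r)$ dominates $w(r)/(2n)$, whose entries sum to $\frac12$. Hence $\tau(\Pi(r))\le\frac12$ for all sequences, and $r\ge T_\lambda(\mathsf C)$. ∎
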